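# Symmetry and Nearest Neighbor Estimation of Linear Functionals of a Random Series

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $x=\sum\xi_ie_i$ be a random series in a Banach space, with independent standardized coefficients that are continuous linear functionals of $x$. Let $\theta=\sum u_i\xi_i+\zeta$, where $u\in\ell_2$ and $\zeta$ is independent noise. For univariate Gaussian data, Cover found that the risk of the $k$ nearest neighbor estimate never exceeds $2\operatorname{Var}\theta$ and tends to $1+1/k$ times the Bayes risk. We ask which property of the normal law preserves these conclusions in infinite dimension, where the regression function need not be continuous.

If the coefficients are symmetric and the norm is invariant under changes of their signs, both conclusions hold. If instead the $e_i$ are orthogonal in a Hilbert space, with lengths decaying like a power, and the coefficients share an asymmetric law with an exponential moment, then for some $u$ the risk with $n$ samples tends to infinity whenever $n/k\to\infty$. We find its exact rate of growth.

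For arbitrary norms, symmetry alone gives no dimension-free bound. We recover the limit, and the bound with a larger constant, for even densities whose negative logarithms have curvature between two positive constants. In finite dimension this bound holds without independence.

## I. Introduction

Let $e_1,e_2,\ldots$ be vectors in a separable Banach space $X$, admitting continuous linear functionals $e_i^*$ with $e_i^*(e_j)=\delta_{ij}$. Let

$$x=\sum_i\xi_ie_i,\qquad \theta=\sum_iu_i\xi_i+\zeta,\qquad \sum_iu_i^2<\infty. \tag{1}$$

The $\xi_i$ are independent with mean zero and variance one, and the first series is assumed to converge with probability one (wp1). The noise $\zeta$ is independent of $x$, with mean zero and finite variance. The Bayes risk for squared-error loss is therefore $R^*=E\zeta^2$.

Given $n$ independent copies $(x_j,\theta_j)$ of $(x,\theta)$, the $k$ nearest neighbor (NN) rule averages the $\theta_j$ belonging to the $k$ samples closest to $x$. Ties go to the lower index. We write $R_n^{(k)}$ for its risk.

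For a univariate jointly Gaussian pair, Cover [1, Sec. V] notes that

$$R_n^{(k)}\le 2\operatorname{Var}\theta\quad\text{for all } n\ge k, \tag{2}$$

$$R_n^{(k)}-(1+1/k)R^*\to0\quad\text{as } n/k\to\infty. \tag{3}$$

Inequality (2) says that near neighbors are never worse than one sample chosen at random. Cover also proposes the rule for random waveforms, leaving the regularity conditions unspecified. Model (1) joins these two parts of his paper: it keeps the linear regression of the Gaussian case and allows $x$ to be a waveform. In finite dimension, (3) holds whatever the laws of the coefficients. We ask whether those laws matter in infinite dimension.

Earlier work does not decide this. Stone [2] proved universal consistency in Euclidean space. In metric spaces, consistency is obtained from continuity of the regression function or from hypotheses such as differentiation of the measure along balls; see Cérou and Guyader [3] and, for recent results on regression, [4]. Such hypotheses have been verified for Gaussian measures with rapidly decreasing eigenvalues [5], and for certain Gaussian models with continuous regression functions [6]. They fail for specially constructed sets [7], [8]. The regression function in (1) is linear, but it is often discontinuous. The value of a waveform at one instant, under the $L^2$ metric, is an example.

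The deciding property turns out to be symmetry. Section III proves (2) and (3) for symmetric coefficients and sign-invariant norms. Section IV proves a converse in Hilbert space, for power-law eigenvalues and identically distributed coefficients with an exponential moment. Section V treats arbitrary norms under a curvature condition.

It is known that near neighbors in high dimension are atypical samples [9]. In source coding, Zamir and Rose [10] showed that a matching codeword has an exponentially tilted empirical law; see also [11]. Section IV uses this idea. Gaussian versions of its small ball estimate are due to Dereich [12].

## II. Preliminaries

Let $\mu$ be the law of $x$. We use $\|\cdot\|$ for the norm of $X$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Choose $y=\sum\eta_ie_i$ uniformly among the $k$ nearest neighbors of $x$, and put

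$$z_i=\eta_i-\xi_i,\qquad D=\sum_iu_iz_i.$$

Let $\bar D$ be the average of $D$ over the $k$ choices of $y$.

*Lemma 1:* The law of $(x,y)$ has density at most $n/k$ with respect to $\mu\times\mu$. As $n/k\to\infty$, $\|y-x\|\to0$ in probability. Moreover,

$$R_n^{(k)}=(1+1/k)R^*+E\bar D^2,\qquad E\bar D^2\le ED^2. \tag{4}$$

*Proof of Lemma 1:* Let $I_j$ indicate that $x_j$ is among the $k$ nearest. For a measurable set $S$,

$$P\{(x,y)\in S\}=\frac1k\sum_jE[I_j;\ (x,x_j)\in S]\le\frac nk(\mu\times\mu)(S).$$

By separability, wp1 every ball about $x$ has positive measure. Any such ball contains at least $k$ samples with probability tending to one. The identity in (4) holds because the noises are independent of one another and of all the observations. The inequality is Jensen's. ∎

The density bound shows that the series for $D$ converges in $L^2$.

## III. Symmetric Coefficients

Call the norm *absolute* if $\|\sum a_ie_i\|$ depends only on the numbers $|a_i|$. By convexity it is then nondecreasing in each $|a_i|$. A Hilbert norm is absolute when the $e_i$ are orthogonal, as in a Karhunen–Loève expansion.

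*Lemma 2:* Let the norm be absolute, and let $\xi_i'$ be an independent copy of $\xi_i$. For every nondecreasing $f\ge0$,

$$Ef(|z_i|)\le Ef(|\xi_i'-\xi_i|). \tag{5}$$

*Proof of Lemma 2:* Condition on everything except the $i$th coefficient $\xi_{ji}$ of $x_j$. Then $I_j$ is a nonincreasing function of $|\xi_{ji}-\xi_i|$. Oppositely monotone functions of one variable are nonpositively correlated. With $h(a)=Ef(|\xi_i'-a|)$, it follows that

$$E[I_jf(|\xi_{ji}-\xi_i|)]\le E[I_jh(\xi_i)].$$

Sum over $j$ and use $\sum I_j=k$. ∎

*Theorem 1:* In model (1), let the norm be absolute.

a) If every $\xi_i$ is symmetric, then (2) and (3) hold for every $u\in\ell_2$.

b) Without symmetry, (3) holds for every $u\in\ell_1$.

*Proof of Theorem 1:* By Lemma 2, $Ez_i^2\le2$, and for fixed $i$ the variables $z_i^2$ are uniformly integrable. By Lemma 1, $z_i\to0$ in probability. Hence $Ez_i^2\to0$. Part b) follows from $\|D\|_2\le\sum|u_i|\,\|z_i\|_2$ and dominated convergence.

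For a), reverse the sign of the $i$th coefficient of $x$ and of every sample. This preserves their joint law and all distances. It reverses $z_i$ and fixes $z_j$ for $j\ne i$, so $Ez_iz_j=0$. Therefore

$$ED^2=\sum_iu_i^2Ez_i^2.$$

This is at most $2|u|^2$ and tends to zero. Now use (4) and $\operatorname{Var}\theta=|u|^2+R^*$. ∎

*Remarks:* Equality holds in (2) at $n=k=1$. The next section shows that the difference between $\ell_2$ and $\ell_1$ is real.

## IV. Asymmetric Coefficients

In this section $X$ is a Hilbert space and the $e_i$ are orthogonal, with

$$\lambda_i=\|e_i\|^2\sim c\,i^{-\alpha},\qquad \alpha>1.$$

The rule is scale invariant, so we take $c=1$. The $\xi_i$ have a common law $\nu$, and $Ee^{t|\xi_1|}<\infty$ for some $t>0$. Constants may depend on $\nu$ and on the sequences $\lambda$ and $u$.

For $\tau\ge0$ and real $a$, define

$$\ell(\tau,a)=-\log\int e^{-\tau(\eta-a)^2/2}\,\nu(d\eta),\qquad \nu_{\tau,a}(d\eta)=e^{\ell(\tau,a)-\tau(\eta-a)^2/2}\,\nu(d\eta).$$

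With $\xi\sim\nu$, the mean displacement produced by this tilt is

$$b(\tau)=E\int(\eta-\xi)\,\nu_{\tau,\xi}(d\eta).$$

*Lemma 3:* We have

$$\|\ell(\tau,\xi)\|_2\le C\log(1+\tau),\qquad |b(\tau)|\le C\min\Big\{\tau,\ \sqrt{\tau^{-1}\log(1+\tau)}\Big\}. \tag{6}$$

The function $b$ is smooth on $[0,\infty)$, and it vanishes identically if and only if $\nu$ is symmetric.

*Proof of Lemma 3:* Jensen's inequality gives $0\le\ell(\tau,a)\le\tau(1+a^2)/2$, which proves the first bound for $\tau\le1$. For $\tau>1$, divide the line into intervals of length $\tau^{-1/2}$, and let $\pi(a)$ be the $\nu$-mass of the interval containing $a$. Then $\ell(\tau,a)\le\frac12-\log\pi(a)$. For $s\ge0$,

$$P\{\pi(\xi)\le e^{-3s}\}\le P\{|\xi|>e^s\}+(2e^s\sqrt\tau+2)e^{-3s}\le5\sqrt\tau\,e^{-2s}.$$

This completes the first bound. Since $\ell$ is concave in $\tau$ and vanishes at zero,

$$\frac\tau2\int(\eta-a)^2\,d\nu_{\tau,a}=\tau\,\partial_\tau\ell\le\ell.$$

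Thus $b(\tau)^2\le C\tau^{-1}\log(1+\tau)$.

The $j$th derivative in $\tau$ of the mean of $\nu_{\tau,a}$ is the joint cumulant, under $\nu_{\tau,a}$, of $\eta$ and $j$ copies of $a\eta-\eta^2/2$. The tilt makes $|\eta-a|$ stochastically smaller. Hence this cumulant is bounded by a polynomial in $|a|$, uniformly in $\tau$, and we may differentiate under the expectation. So $b$ is smooth with bounded derivatives. Since $b(0)=0$, we obtain $|b(\tau)|\le C\tau$.

At $\tau=0$, expand the cumulant and average over $a\sim\nu$. The result is a polynomial in the moments $m_i$ of $\nu$, and in each monomial the indices sum to $2j+1$. The degree in $a$ is at most $j$, so $m_{2j+1}$ arises only from $E[\eta(-\eta^2/2)^j]$. Consequently

$$b^{(j)}(0)=(-\tfrac12)^jm_{2j+1}+\text{terms containing an odd moment of lower order}.$$

If $b\equiv0$, induction from $m_1=0$ shows that all odd moments vanish. The exponential moment then forces $\nu$ to be symmetric. The converse follows by reflection. ∎

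By (6), the integrals

$$A=\int_0^\infty E\ell(v^{-\alpha},\xi)\,dv,\qquad B(\beta)=\int_0^\infty v^{-\beta}b(v^{-\alpha})\,dv \tag{7}$$

converge absolutely, the second for $0<\operatorname{Re}\beta<3/2$. Also $A>0$.

*Theorem 2:* Under the assumptions of this section, let $u_i\sim i^{-\beta}$ with $\frac12<\beta\le1$. As $n/k\to\infty$,

$$R_n^{(k)}=(1+1/k)R^*+\big(B(\beta)^2+o(1)\big)\left(\frac{\log(n/k)}{A(1-1/\alpha)}\right)^{2-2\beta}. \tag{8}$$

If $\nu$ is asymmetric, then $B(\beta)\ne0$ for all but finitely many such $\beta$.

*Proof of Theorem 2:* The function $B$ is a Mellin transform, analytic in the strip above. If it had infinitely many zeros in $[\frac12,1]$, it would vanish identically. Uniqueness of the transform would give $b\equiv0$, and $\nu$ would be symmetric. This proves the last assertion.

Define $N$ by $n/k=e^{NA(1-1/\alpha)}$. We show that

$$N^{\beta-1}D\to B(\beta)\quad\text{in }L^2. \tag{9}$$

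By Jensen's inequality the same then holds for $\bar D$, and (4) gives (8).

*Step 1: the distance to a neighbor.* Put $\tau_i=N^\alpha\lambda_i$ and $Y(x,y)=\frac12N^{\alpha-1}\|y-x\|^2$. For $w>0$, let

$$F_N(w)=-\frac1N\log\int e^{-NwY(x,y')}\,\mu(dy')=\frac1N\sum_i\ell(w\tau_i,\xi_i).$$

We have $\tau_{\lceil Nv\rceil}\to v^{-\alpha}$ and $\tau_{\lceil Nv\rceil}\le Cv^{-\alpha}$. By (6) and dominated convergence,

$$EF_N(w)\to F(w):=Aw^{1/\alpha},\qquad \operatorname{Var}F_N(w)=O(1/N). \tag{10}$$

Given $x$, let $Q_w$ be the law with density $e^{N(F_N(w)-wY)}$ with respect to $\mu$. Under $Q_w$ the coefficients are independent, with laws $\nu_{w\tau_i,\xi_i}$.

We claim that, for each $\varepsilon>0$, the neighbor $y$ satisfies

$$P\{Y>A/\alpha+\varepsilon\}=O(1/N). \tag{11}$$

Since $F'(1)=A/\alpha$, we can choose $w<1$ and $\delta>0$ such that

$$F'(w)+\delta<A/\alpha+\varepsilon,\qquad F(w)-wF'(w)+3\delta<A(1-1/\alpha).$$

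Here we used $F(w)-wF'(w)=A(1-1/\alpha)w^{1/\alpha}$. For $0<h<w$, Markov's inequality gives

$$Q_w\{\pm(Y-F'(w))>\delta\}\le\exp\big(-N[h\delta\pm hF'(w)+F_N(w\mp h)-F_N(w)]\big).$$

Fix $h$ small. By (10), outside a set of $x$ of probability $O(1/N)$, both brackets exceed $h\delta/2$ and $F_N(w)\le F(w)+\delta$. For those $x$ and large $N$, we have $Q_w\{|Y-F'(w)|\le\delta\}\ge\frac12$. Undoing the tilt,

$$\mu\{y':Y(x,y')\le A/\alpha+\varepsilon\}\ge\tfrac12e^{-N[F(w)-wF'(w)+2\delta]}\ge\frac{k}{2n}e^{\delta N}.$$

By Chebyshev's inequality, this ball contains at least $k$ samples except with probability $O(e^{-\delta N})$. This proves (11).

*Step 2: comparison with the tilted law.* Let $S_N$ be sets of pairs whose sections have $Q_1$-probability at most $2e^{-c_1N}$ for almost every $x$, where $c_1>0$. Then

$$P\{(x,y)\in S_N\}\to0. \tag{12}$$

Indeed, where $Y\le A/\alpha+\varepsilon$ and $F_N(1)\ge A-\varepsilon$, Lemma 1 bounds the conditional density of $y$ with respect to $Q_1$ by

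$$\frac nk\,e^{N(Y-F_N(1))}\le e^{2\varepsilon N}.$$

Take $2\varepsilon<c_1$ and use (10) and (11).

*Step 3: the middle coefficients.* Fix $0<\varepsilon<1$, and let $\sum'$ run over $\varepsilon N<i\le N/\varepsilon$. In this range $N^{\beta-1}u_i=O(1/N)$. Let $z_i^M$ be $z_i$ clipped to $[-M,M]$. Define $b^M$ like $b$, with $\eta-\xi$ clipped in the same way.

By Hoeffding's inequality under $Q_1$, followed by (12),

$$N^{\beta-1}{\sum}'u_i\big(z_i^M-E_{Q_1}z_i^M\big)\to0\quad\text{in probability}.$$

The variables $E_{Q_1}z_i^M$ are bounded functions of the separate $\xi_i$, with means $b^M(\tau_i)$. Chebyshev's inequality and convergence of Riemann sums give

$$N^{\beta-1}{\sum}'u_iz_i^M\to\int_\varepsilon^{1/\varepsilon}v^{-\beta}b^M(v^{-\alpha})\,dv. \tag{13}$$

The left side is bounded, so the convergence holds in $L^2$.

Both $\|z_i-z_i^M\|_2$ and $|b-b^M|$ are at most $\|(|\xi'-\xi|-M)_+\|_2$. The first bound is Lemma 2, and the second holds because the tilt decreases $|\eta-a|$. Letting $M\to\infty$, we obtain (13) in $L^2$ without clipping.

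*Step 4: the remaining coefficients.* Let $T_0$ and $T_1$ be the parts of $D$ with $i\le\varepsilon N$ and $i>N/\varepsilon$. On $\{Y\le A\}$, the Schwarz inequality gives

$$T_0^2\le\|y-x\|^2\sum_{i\le\varepsilon N}u_i^2/\lambda_i\le C\varepsilon^{\alpha+1-2\beta}N^{2-2\beta}.$$

The exponent of $\varepsilon$ is positive. By Lemma 2 and Minkowski's inequality, $\|T_0\|_4\le CN^{1-\beta}\log N$. Together with (11), this gives $\|T_0\mathbf 1_{\{Y>A\}}\|_2=o(N^{1-\beta})$.

Under $\mu\times\mu$, the $z_i$ are independent and centered, with an exponential moment. Lemma 1 and the moment form of Bernstein's inequality give, for $N\ge2$,

$$\begin{aligned}\|T_1\|_2\le\|T_1\|_N&\le C(n/k)^{1/N}\Big[\Big(N\sum_{i>N/\varepsilon}u_i^2\Big)^{1/2}+N\max_{i>N/\varepsilon}|u_i|\Big]\\&\le C\varepsilon^{\beta-1/2}N^{1-\beta}.\end{aligned}$$

Let $N\to\infty$ and then $\varepsilon\to0$. This proves (9). ∎

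*Corollary 1 of Theorem 2:* Under the assumptions of this section, the following are equivalent: $\nu$ is symmetric; (2) holds for every $u\in\ell_2$; (3) holds for every $u\in\ell_2$. If $\nu$ is asymmetric, then for each $1<p\le2$ there is a $u\in\ell_p$ such that $R_n^{(k)}\to\infty$ whenever $n/k\to\infty$.

*Proof of Corollary 1:* The symmetric case is Theorem 1. Otherwise take $u_i=i^{-\beta}$, with $1/p<\beta<1$ and $B(\beta)\ne0$. ∎

*Example:* In $L^2[0,1]$, take $e_i(t)=(-1)^{i-1}\sqrt2\sin(c_it)/c_i$, where $c_i=(i-\frac12)\pi$. Then $x$ has the covariance of Brownian motion. Let $\theta=x(1)$, so that $R^*=0$ and $u_i=\sqrt2/c_i$. By (8),

$$R_n^{(k)}\to2B(1)^2/\pi^2.$$

The limit is zero for symmetric $\nu$. Suppose instead that $\nu$ has two values a distance $g$ apart, the larger having probability $p<\frac12$. With $\rho=e^{-\tau g^2/2}$ and $\tau>0$,

$$b(\tau)=gp(1-p)\rho\left[\frac1{1-p+p\rho}-\frac1{p+(1-p)\rho}\right]<0.$$

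The limit is then positive. The neighbors converge to the waveform, but their endpoints keep a fixed bias.

## V. Arbitrary Norms

Some further hypothesis is needed when the norm is not absolute. Let $x$ be uniform on $\{-1,1\}^d$, let $\theta=d^{-1/2}\sum\xi_i$, and use the norm

$$\|z\|=\max(0,z_1,\ldots,z_d)-\min(0,z_1,\ldots,z_d).$$

Distinct points are at distance 2 if they are comparable coordinatewise, and at distance 4 otherwise. Take $n=\lceil2^{3d/4}\rceil$. With probability tending to one as $d\to\infty$, no sample equals $x$ and some sample is comparable with $x$. The first such sample is uniform among the comparable points, so it differs from $x$ in $d/4+o(d)$ places, all in one direction. Thus $R_n^{(1)}\ge(\frac14-o(1))d$, although $\operatorname{Var}\theta=1$.

A curvature condition excludes this behavior, and independence is then unnecessary.

*Theorem 3:* Let $x\in\mathbb R^d$ have density $e^{-U}$, where $U$ is smooth and even and $aI\preceq\nabla^2U\preceq\kappa aI$ for some $a>0$. For every norm, every $u\in\mathbb R^d$, and all $n\ge k$,

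$$\|\langle u,y\rangle\|_4\le C_\kappa\|\langle u,x\rangle\|_2, \tag{14}$$

where $C_\kappa$ depends only on $\kappa$. Consequently $R_n^{(k)}\le C_\kappa'\operatorname{Var}\theta$ for $\theta=\langle u,x\rangle+\zeta$.

The difficulty is that the radius of the NN ball depends on $x$, and might select an unfavorable ball at each point. Lemma 4 will control this selection.

Rescale so that $a=1$. Until the end of the proof, $C$ depends only on $\kappa$. Let $\mathcal L=-\Delta+\nabla U\cdot\nabla$, and let $P_t=e^{-t\mathcal L}$ be its Markov semigroup, which is reversible for $\mu$. Both act coordinatewise on vector fields. Define the seminorm $q$ by

$$q(f)^2=E\langle\nabla f,(1+\mathcal L)^{-1}\nabla f\rangle=\int_0^\infty2e^{-2t}E|P_t\nabla f|^2\,dt\le E|\nabla f|^2. \tag{15}$$

We use four standard facts.

1. If $\rho$ is $\mu$ conditioned on a convex set of positive measure, then $\operatorname{Var}_\rho f\le\int|\nabla f|^2d\rho$. For 1-Lipschitz $f$, also $\rho\{|f-\int f\,d\rho|>v\}\le2e^{-v^2/2}$. See [13].
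2. If $f$ is $K$-Lipschitz, so is $P_tf$, and $P_t(f^2)-(P_tf)^2\le K^2$. See [14].
3. For a Lipschitz vector field $W$, put $\delta W=\langle\nabla U,W\rangle-\operatorname{div}W$. Integration by parts gives $E\langle\nabla f,W\rangle=E[f\,\delta W]$ and $E(\delta W)^2=E\langle\nabla^2U\,W,W\rangle+E\operatorname{tr}[(\nabla W)^2]$.
4. $\operatorname{Var}f\le q(f)^2$. This follows from $\nabla^2U\succeq I$ and the Helffer–Sjöstrand identity $\operatorname{Var}f=E\langle\nabla f,(\mathcal L+\nabla^2U)^{-1}\nabla f\rangle$. See [15], [16].

The next lemma bounds a density by integration by parts, following the ideas of Chatterjee [17] and Nourdin and Viens [18]. We need every error term to be controlled by $q(V)$, which can be much smaller than $\|\nabla V\|_2$.

*Lemma 4:* Let $V$ be smooth with $-\kappa I\preceq\nabla^2V\preceq\kappa I$, and put $\omega=1+q(V)$. Let $G\ge0$ be continuously differentiable, with $\|G\|_6+\|\nabla G\|_6\le M$. For every real $v$,

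$$E[G;\ v\le V\le v+1]\le CM\,\frac{\omega^{1/3}}{(\omega+|v-EV|)^{4/3}}. \tag{16}$$

*Proof of Lemma 4:* Assume $EV=0$. Write $q=q(V)$, $m=\nabla V$, $m_t=P_tm$, and $d_t=\|m_t\|_2$. Each $m_t$ is $\kappa$-Lipschitz, so Fact 1 gives

$$\big\||m_t|^2-d_t^2\big\|_2\le2\kappa d_t. \tag{17}$$

Draw $x'\sim\mu$ and then $x\sim P_t(x',\cdot)$. Given $x'$, the variable $\langle m(x),m_t(x')\rangle$ has mean $|m_t(x')|^2$ and, by Fact 2, variance at most $\kappa^2|m_t(x')|^2$. By (17), its $L^2$ distance from $d_t^2$ is at most $3\kappa d_t$. Conditioning on $x$ and using reversibility, we obtain

$$\|\langle m,m_{2t}\rangle-d_t^2\|_2\le3\kappa d_t.$$

Set $W=(1+\mathcal L)^{-1}m=\int_0^\infty2e^{-2t}m_{2t}\,dt$. This field is Lipschitz, and $E|W|^2+E\|\nabla W\|_{\rm HS}^2=q^2$. Since $\int2e^{-2t}d_t\,dt\le q$, the last display and Fact 3 give

$$\|\langle m,W\rangle-q^2\|_2\le3\kappa q,\qquad\|W\|_2\le q,\qquad\|\delta W\|_2\le\sqrt\kappa\,q. \tag{18}$$

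We next bound $\|V\|_4$, which is finite because $V$ grows at most quadratically. By Fact 2 and the Schwarz inequality,

$$|P_t(Vm)-(P_tV)m_t|\le\kappa\,(P_tV^2)^{1/2}.$$

Using (17) and $EV^2\le q^2$, we find

$$E|P_t(Vm)|^2\le2d_t^2q^2+4\kappa d_t\|V\|_4^2+2\kappa^2q^2.$$

Fact 4, applied to $V^2$, now gives

$$\|V\|_4^4\le9q^4+16\kappa q\|V\|_4^2+8\kappa^2q^2.$$

Hence $\|V\|_4\le C\omega$, and the set $\Omega=\{|V|\ge|v|-2\}$ satisfies

$$\mu(\Omega)\le C(1+|v|/\omega)^{-4}. \tag{19}$$

Choose a smooth $\phi$ with $\phi(0)=0$ and $\mathbf 1_{[v,v+1]}\le\phi'\le\mathbf 1_{[v-1,v+2]}$. Then $|\phi|\le3$, and both $\phi(V)$ and $\phi'(V)$ vanish off $\Omega$. Fact 3, applied to $G\phi(V)$, gives

$$q^2E[G\phi'(V)]=E\big[G\phi'(V)(q^2-\langle m,W\rangle)\big]+E\big[\phi(V)(G\,\delta W-\langle\nabla G,W\rangle)\big].$$

By (18) and Hölder's inequality with exponents $2,6,3$, the right side is at most $CqM\mu(\Omega)^{1/3}$. With (19), this proves (16) when $q\ge1$. When $q<1$, use $E[G;\Omega]\le M\mu(\Omega)^{1/3}$. ∎

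*Proof of Theorem 3:* Take $|u|=1$. The Cramér–Rao inequality gives $E\langle u,x\rangle^2\ge1/\kappa$, so it suffices to prove $E\langle u,y\rangle^4\le C$.

Write $S(x,r)$ for the ball of radius $r$ about $x$. Given $x$, the masses $\mu(S(x,\|x_j-x\|))$ are independent and uniform on $[0,1]$. Their $(k+1)$st smallest value $p$, taken as 1 if $k=n$, is therefore independent of $x$. Given $x$ and $p$, the point $y$ has law $\mu$ conditioned on the ball about $x$ of mass $p$. We may thus fix $p=e^{-s}$, with $s\ge0$.

Let $\rho_{x,r}$ be $\mu$ conditioned on $S(x,r)$, and put

$$V_r(x)=-\log\mu(S(x,r)),\qquad g_r(x)=\int\langle u,y'\rangle\,\rho_{x,r}(dy').$$

Differentiating integrals of $e^{-U(x+z)}$ over $\|z\|\le r$ gives

$$\nabla^2V_r=E_{\rho_{x,r}}\nabla^2U-\operatorname{Cov}_{\rho_{x,r}}(\nabla U),\qquad \nabla g_r=u-\operatorname{Cov}_{\rho_{x,r}}(\langle u,\cdot\rangle,\nabla U).$$

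Marginals of log-concave functions are log-concave (Prékopa's theorem), so $V_r$ is convex. Thus $0\preceq\nabla^2V_r\preceq\kappa I$. By Fact 1, $g_r$ is $(1+\kappa)$-Lipschitz. It is odd, so $Eg_r=0$. This is the only use of the evenness of $U$.

The function $EV_r$ decreases continuously from $\infty$ to $0$. Choose radii $r_j$ with $EV_{r_j}=j$ for $j\ge1$, and set $r_0=\infty$. Abbreviate the corresponding functions to $V_j$ and $g_j$, with $V_0=g_0=0$.

A nonnegative function $f$ with $\nabla^2f\preceq\kappa I$ satisfies $|\nabla f|^2\le2\kappa f$, as one sees by evaluating it at $x-\nabla f(x)/\kappa$. Apply this to $V_i-V_j$ for $i>j$. With $\omega_j=1+q(V_j)$, (15) gives

$$|\omega_i-\omega_j|\le\sqrt{2\kappa|i-j|}. \tag{20}$$

Likewise, $H_j=V_{j+1}-V_j$ has mean one, and $\sqrt{H_j}$ is $C$-Lipschitz. By Fact 1, the functions

$$G_j=(1+g_j^2+H_j)^4$$

satisfy $\|G_j\|_6+\|\nabla G_j\|_6\le C$.

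For each $x$ there is a unique $j$ with $V_j(x)\le s<V_{j+1}(x)$. The ball of mass $e^{-s}$ lies inside $S(x,r_j)$ and carries a fraction at least $e^{-H_j(x)}$ of its mass. By Fact 1,

$$P\{|\langle u,y\rangle-g_j(x)|>v\mid x\}\le2e^{H_j(x)-v^2/2}.$$

Let $l=\lfloor s-V_j(x)\rfloor$, so that $0\le l\le H_j(x)$. Integrating the tail,

$$E[\langle u,y\rangle^4\mid x]\le C(1+g_j^2+H_j)^2\le C(1+l)^{-2}G_j.$$

We sum over the possible values of $j$ and $l$ and apply Lemma 4 with $v_l=s-l-1$:

$$E\langle u,y\rangle^4\le C\sum_{l\ge0}\frac1{(1+l)^2}\sum_{j\ge0}\frac{\omega_j^{1/3}}{(\omega_j+|v_l-j|)^{4/3}}. \tag{21}$$

To bound the inner sum, let $j_0$ be a nonnegative integer nearest to $v_l$. Put $\omega=\omega_{j_0}$ and $i=|j-j_0|$, so that $i\le2|v_l-j|$. By (20),

$$\omega+i\le C(\omega_j+|v_l-j|),\qquad \omega_j^{1/3}\le\omega^{1/3}+Ci^{1/6}.$$

Since $\omega\ge1$, the inner sum is at most

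$$C\sum_{i\ge0}\frac{\omega^{1/3}+i^{1/6}}{(\omega+i)^{4/3}}\le C.$$

This proves (14). The risk bound follows from (4), whose proof does not use independence of the coefficients. ∎

*Corollary 1 of Theorem 3:* In model (1), let $\xi_i$ have a smooth even density $e^{-U_i}$, with $a\le U_i''\le\kappa a$ for all $i$ and some $a>0$. Then, for any norm on $X$ and every $u\in\ell_2$, (3) holds and $R_n^{(k)}\le C_\kappa'\operatorname{Var}\theta$ for all $n\ge k$.

*Proof of Corollary 1:* For $x$ in the support of $\mu$, the function $r\mapsto\mu(S(x,r))$ is positive on $(0,\infty)$. It is log-concave, by Prékopa's theorem for the partial sums and passage to the limit. It is therefore continuous. Since $\mu$ has no atoms, ties have probability zero.

Consequently, for fixed $n$, the neighbors computed from the first $d$ terms of each series agree with the true neighbors for all large $d$, wp1. Theorem 3 and Fatou's lemma give $\|D\|_4\le C|u|$ for finitely supported $u$. A second use of Fatou's lemma extends this to $\ell_2$. With (4), this proves the risk bound.

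For finitely supported $u$, Lemma 1 gives $D\to0$ in probability, and the fourth moment bound gives $\|D\|_2\to0$. Such $u$ are dense in $\ell_2$, and the bound is uniform in $n$ and $k$. Hence $\|D\|_2\to0$ for every $u\in\ell_2$. ∎

## VI. Conclusions

For the linear model (1), the large sample behavior of the NN rule depends on a feature of the coefficients that the covariance does not reveal. With an absolute norm, symmetry gives both of Cover's Gaussian conclusions, with the same constants. For orthogonal expansions with power-law eigenvalues and a common coefficient law having an exponential moment, symmetry is also necessary. Without it, the displacements of about $\log(n/k)$ coefficients of a neighbor can add coherently. Averaging does not remove this bias, and the risk can grow without bound as the sample increases.

For arbitrary norms, the limit $(1+1/k)R^*$ holds for even densities with two-sided curvature bounds. We have not decided whether it holds in every norm for all symmetric log-concave coefficients, such as uniform or Laplace ones. Nor have we determined the best constant in Theorem 3.
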